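# Polynomial approximation under a minimal number of shape constraints: saturation at order four

Claude

*Autonomous unpublished manuscript*

## Abstract

A polynomial of degree $n$ can be forced to be nonnegative on $[0,1]$ by $n+1$ linear constraints, one for each vertex of a simplex enclosing the curve $(x,\dots,x^n)$. This paper determines how accurate such polynomials can be when the simplex is chosen as well as possible. On nonnegative functions in the unit Hölder ball of smoothness $r$, the worst-case uniform error has order $n^{-r}$ for $r<4$, $n^{-4}\log^2 n$ for $r=4$, and $n^{-4}$ for $r>4$. The same three orders hold when any fixed number of additional constraints is allowed.

**Keywords.** shape constraints, enclosing simplex, moment curve, nonnegative polynomials, saturation

## 1 Introduction

Requiring a fitted polynomial to be nonnegative, or monotone, means imposing infinitely many inequalities. Wahl and Espinasse [13] replace them by finitely many. They enclose the curve $(x,\dots,x^n)$ in a simplex and impose one linear constraint at each vertex. Least squares then becomes a quadratic program with $n+1$ constraints, the smallest possible number.

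Any such system rejects some nonnegative polynomials, and Section 6.2 of [13] shows a visibly poor fit for this reason. We ask how much of the loss is unavoidable: *what is the best order of approximation that an enclosing simplex can give?*

One might expect $n^{-2}$ at most, as for positive linear operators. In fact a suitable simplex retains the unconstrained order $n^{-r}$ for every smoothness $r<4$, and no simplex improves on $n^{-4}$. At $r=4$ the loss is a factor of order exactly $\log^2n$. These statements concern one variable, the uniform norm, and the worst case over a Hölder ball.

Section 2 reviews earlier work. Section 3 treats simplices, and Section 4 polytopes with more vertices. Section 5 discusses other shape constraints. Proofs are gathered in the appendix.

## 2 Selected bibliography

Nonnegative polynomials approximate nonnegative $C^r$ functions at the order $n^{-r}$: it suffices to add a constant to Jackson's approximant [5]. The classical linear guarantees of positivity are slower. Korovkin [9] showed that positive linear operators into polynomials of degree $n$ cannot improve on $n^{-2}$. Lorentz [11] studied nonnegative Bernstein coefficients, with orders $n^{-r/2}$ for strictly positive functions. De Boor and Daniel [4] showed that nonnegative B-spline coefficients may give only second order.

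Allen and Kirby [1] recover accuracy by degree elevation, with a number of constraints that depends on the function. Tordesillas and How [12] optimize the enclosing simplex for volume. Ergür [7] studies polyhedral approximations of cones of nonnegative forms in many variables. Constrained widths [6] optimize the approximating space, without counting inequalities. We have not found the present question, or an order beyond $n^{-2}$ for an enclosing simplex, in this literature.

Several ingredients of the proofs are borrowed. Angle doubling comes from the polyhedral approximation of Ben-Tal and Nemirovski [2], and is related to the reflections used for cyclic polytopes in [3]. The analysis of a nonnegative function near its small minima follows Fefferman and Phong [8]. The lower bounds use Loomis's inequality [10] and Auerbach's maximal volume argument.

## 3 The case of a simplex

### 3.1 Setting

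Let $\Pi_n$ be the space of real polynomials $P(x)=\sum_{i=0}^n\alpha_ix^i$. A polytope $\mathcal P\subset\mathbb R^n$ is *enclosing* if it contains $\Gamma(x)=(x,\dots,x^n)$ for all $x\in[0,1]$. Its vertices $T_j$ define
$$\chi_j(P)=\alpha_0+\sum_{i=1}^n\alpha_iT_j(i),\qquad K(\mathcal P)=\{P\in\Pi_n:\chi_j(P)\ge0\text{ for all }j\}.$$
Every element of $K(\mathcal P)$ is nonnegative on $[0,1]$.

Inclusion cannot single out a best simplex, contrary to the literal statement of Theorem 2 in the version of [13] cited here. Each point outside the convex hull of the curve is missed by some enclosing simplex, and for $n\ge2$ this hull is not a polytope. We therefore compare simplices by their errors.

Write $r=d+\alpha$, with $d\ge0$ an integer and $0<\alpha\le1$. Let $\mathcal F_r$ consist of the functions $f\ge0$ on $[0,1]$ with $|f^{(i)}|\le1$ for $i\le d$ and $|f^{(d)}(x)-f^{(d)}(y)|\le|x-y|^\alpha$. With $\|\cdot\|$ the uniform norm, put
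$$E_{n,k}(r)=\inf_{\mathcal P}\ \sup_{f\in\mathcal F_r}\ \inf_{P\in K(\mathcal P)}\|f-P\|,$$
where $\mathcal P$ ranges over enclosing polytopes with at most $n+1+k$ vertices. Simplices correspond to $k=0$.

### 3.2 First approach: one double zero

A double zero already limits the two standard choices.

**Proposition 1.** *The distance from $(x-\frac12)^2$ to $K(\mathcal P)$ is at least $1/20$, in every degree, for the simplex of [13, Theorem 1]. It is at least $c/n$ for the Bernstein simplex, with an absolute $c>0$.*

The following informal count suggests that one can do much better. Put $S(v)=\sin^2(v/2)$. Interpolating between $n$ equally spaced translates of $S$ approximates any other translate within $O(n^{-2})$. However,
$$S(v)=\tfrac14S(2v)+S(v)^2.$$
Iterating moves the double zero into the small term $n^{-2}S(nv)$, for which $n$ translates give an error $O(n^{-4})$. The other terms have flatter zeros, which need not be located so precisely.

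Conversely, $n+1$ polynomials of degree $n$ have $O(n^2)$ minima in all. So some double zero should be misplaced by about $n^{-2}$, at a cost of $n^{-4}$.

### 3.3 The optimal order

Define
$$e_n(r)=\begin{cases}n^{-r},&0<r<4,\\ n^{-4}\log^2n,&r=4,\\ n^{-4},&r>4.\end{cases}$$

**Theorem 1.** *For every $r>0$ there are $c,C>0$ such that*
$$c\,e_n(r)\le E_{n,0}(r)\le C\,e_n(r)\qquad(n\ge2).$$

The construction subtracts a localized copy of $S$ at each small minimum and treats it by angle doubling. The remainder is handled by translates of one positive kernel. Minima of different curvatures need different polynomials. Their numbers form a geometric series over dyadic scales, except at $r=4$, where all scales contribute equally.

## 4 Additional constraints

With $k$ additional constraints, a cone can have on the order of $n^{k+1}$ extreme rays, so the count of minima no longer applies. The orders are nevertheless unchanged.

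**Theorem 2.**

1. *For $r\ge4$ there is $c_r>0$ such that, for all $n\ge2$ and $k\ge0$,*
$$E_{n,k}(r)\ge c_r(k+1)^{1-r}n^{-2}(n+k)^{-2}.$$
2. *For fixed $r>0$ and $k\ge0$, the bounds of Theorem 1 hold for $E_{n,k}(r)$, with $c$ depending also on $k$.*

The proof divides $[0,1]$ into $2k+1$ intervals. It shows that on at least $k+1$ of them the constraints act essentially like those of a simplex. Part 1 has an immediate consequence.

**Corollary 1.** *If $r>4$ and $E_{n,k_n}(r)=O(n^{-r})$, then $k_n\ge c\,n^{(r-4)/(r-1)}$ for some $c>0$ and all large $n$.*

## 5 Practical considerations

For a monotone fit $P\in\Pi_{n+1}$, the constraint is $P'\in K(\mathcal P)$. Over functions with $f'\in\mathcal F_r$, the optimal worst-case value of $\|f-P\|+\|f'-P'\|$ lies between $E_{n,k}(r)$ and $2E_{n,k}(r)$, as one sees by taking $P(0)=f(0)$. The theorems thus give the exact order for monotone fits in the $C^1$ norm, and likewise for convex fits in the $C^2$ norm.

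The constructed simplex depends only on $n$ and $r$. Its constants are very large and its conditioning is not controlled, so it is not a ready numerical method.

## 6 Perspectives and conclusions

The minimal number of constraints preserves the unconstrained order exactly when $r<4$. Three questions remain open here: the sharp dependence on a growing $k$, the order for monotone fits when only $\|f-P\|$ is measured, and the optimal order in several variables.

## Appendix: proofs

Constants $c,C$ depend only on $r$ unless stated otherwise. The *cone* of a family is the set of its nonnegative combinations. The inequalities of Jackson and Bernstein can be found in [5].

### Proposition 1

Let $\varepsilon=\|P-(x-\frac12)^2\|$. The Taylor coefficients of $P/(1-x)^2$ are $\sum_{i\le j}(j+1-i)\alpha_i$. The constraints of [13] make them nonnegative for $j<n$, and they then increase by $P(1)\ge0$ at each step. Hence $\frac14-\varepsilon\le P(0)\le4P(\frac12)\le4\varepsilon$.

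For the Bernstein simplex, put $p(t)=P((1+\tanh t)/2)$. Then $p(t)\cosh^nt$ is a nonnegative combination of exponentials, so Cauchy–Schwarz gives $p(t)^2\le p(0)p(2t)\cosh^n(2t)$. At $t=n^{-1/2}$ this reads $(c/n-\varepsilon)_+^2\le e^2\varepsilon(1/n+\varepsilon)$, which proves the claim. ∎

### Theorem 1, upper bound

We first work with $2\pi$-periodic functions. Let $n\ge4$ be a power of two and $h=1/n$. The de la Vallée Poussin operator $V$ is a convolution of norm at most $3$, with values of degree less than $2n$. It satisfies $\|H-VH\|\le C_ih^i\|H^{(i)}\|$.

**Lemma 1.** *There are $5n$ nonnegative trigonometric polynomials of degree at most $3n$ whose cone is within $C(C_0)h^4$ of every periodic $H\in C^4$ satisfying*
$$H\ge0,\qquad|H^{(4)}|\le C_0,\qquad H''\le C_0(\sqrt H+h^2).\tag{1}$$

*Proof.* Let $\Phi$ be $(\sin(ny/2)/\sin(y/2))^6$, normalized to have integral one on $[-\pi,\pi]$. It is even, its second moment $\mu$ is $O(h^2)$, and its fourth moment is $O(h^4)$. Put
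$$Q=VH-\tfrac\mu2VH''+C_1h^4.$$
Then $Q\ge H-Ch^2\sqrt H+(C_1-C)h^4\ge0$ for large $C_1$. Taylor's formula gives $\Phi*Q=H+O(h^4)$. Quadrature at $5n$ equally spaced nodes $y_i$ is exact for this convolution. Thus $\Phi*Q$ lies in the cone of the $\Phi(\cdot-y_i)$. ∎

**Lemma 2.** *Let $J\ge0$ be an integer and $0<\eta\le1$. There are at most $C(2^{-J}\eta^{-1/2}+\eta^{-1/6})$ nonnegative trigonometric polynomials of degree at most $2^{J+1}$ whose cone is within $C\eta$ of every translate of $S$.*

*Proof.* Put $g_\sigma=S+\sigma S^2$ and $\omega=S^3(2-S)$. From $S(2v)=4S(v)(1-S(v))$ we get
$$g_\sigma(v)=\tfrac14g_{(1+\sigma)/4}(2v)+(1+\sigma)\omega(v).$$
Starting from $\sigma_0=0$ gives numbers $\sigma_j\in[0,\frac13]$ such that
$$S(v)=4^{-J}g_{\sigma_J}(2^Jv)+\sum_{j<J}4^{-j}(1+\sigma_j)\omega(2^jv).\tag{2}$$
For the first term, interpolate linearly between $\lceil2^{-J}\eta^{-1/2}\rceil$ equally spaced translates of $g_{\sigma_J}$. The error is $O(\eta)$.

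Next let $0<s\le1$. We approximate all translates of $\omega$ within $2s^6$ using $O(1/s)$ generators of degree four. Given $a\in[0,2\pi]$, take the nearest $b\in s\mathbb Z$ and set $X=s^{-1}\sin\frac{v-b}2$, $Y=\cos\frac{v-b}2$. Then
$$S(v-a)^3+s^6=s^6\big[(\xi X-\zeta Y)^6+(s^2X^2+Y^2)^3\big],$$
with $\frac12\le\xi\le1$ and $|\zeta|\le1$. These sextic forms, including their limits at $s=0$, make up a compact set of positive definite forms. Covering it by finitely many small simplices puts it in the cone of a fixed finite family of nonnegative forms. Also, $2-S(v-a)$ lies in the cone of $1\pm\cos v$ and $1\pm\sin v$. Products of these two families give the required generators.

Apply this to term $j$ of (2), with $s=(2^j\eta)^{1/6}$, if $2^j\eta\le1$. Otherwise discard the term. In both cases its error is $O(2^{-j}\eta)$. The number of generators sums to $O(\eta^{-1/6})$. ∎

**Lemma 3.** *Let $2<r\le5$, $B\ge1$ and $\Lambda=2^{23}$. Let $G$ be smooth and periodic, with Taylor polynomial $Q_a$ of degree $\lceil r\rceil-1$ at $a$. Suppose that*
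$$G\ge0,\quad|G^{(4)}|\le1,\quad|G''|\le1/B,\quad|G(a+u)-Q_a(u)|\le|u|^r/B\tag{3}$$
*for all $a,u$. Then $G$ is a finite sum $H+\sum_a\psi_a^2t_a$ of periodic functions with these properties.*

1. *$H$ satisfies (1), with $C_0=C$.*
2. *$t_a(x)=A\,S(\lambda(x-a))(1+\beta\sin\lambda(x-a))$, where $\lambda=\lambda_a$ is a power of two in $[1,2\Lambda n]$, $0\le A\le C\lambda^{-4}$ and $|\beta|\le\frac12$.*
3. *$0\le\psi_a\le1$ and $|\psi_a^{(5)}|\le C\lambda^5$. No point lies in more than three of their supports.*
4. *$\psi_a$ belongs to a set $\Psi_\lambda$, independent of $G$, with at most $C\lambda/\mu_\lambda$ elements, where $\mu_\lambda=\max\{1,(B\lambda^{r-4})^{1/(4r)}\}$.*

*Proof.* Fix $\gamma=10^{-12}$.

*Step 1: small minima.* Suppose $G''(x)=\rho^2$, with $\rho>0$, and $G(x)\le\rho^4$. Since $G(x\pm t)\ge0$,
$$|G'(x)t+G'''(x)t^3/6|\le\rho^4+\rho^2t^2/2+t^4/24.$$
Taking $t=\rho$ and $t=2\rho$ gives the first of the following bounds, which implies the second:
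$$|G'''(x)|\le7\rho,\qquad\tfrac12\rho^2\le G''\le\tfrac32\rho^2\ \text{ on }[x-\tfrac\rho{16},x+\tfrac\rho{16}].\tag{4}$$

Call $a\in\mathbb R$ a *well of scale* $\rho\ge h$ if $G'(a)=0$, $G''(a)=\rho^2$ and $G(a)\le\gamma\rho^4$. Its *core* is the interval $|x-a|\le2\sqrt\gamma\rho$. By (4), distinct wells satisfy
$$|a-a'|>\max(\rho,\rho')/16.\tag{5}$$
Also, $G\le4\gamma\rho^4$ on the core, and $G\ge\gamma\rho^4$ on the rest of $|x-a|\le\rho/16$.

Outside all cores,
$$G''\le2\sqrt{G/\gamma}+4h^2.\tag{6}$$
Indeed, suppose that (6) fails at $x$. Then $G''(x)=\rho^2$, with $\rho>2h$ and $G(x)<\gamma\rho^4/4$. If $G'$ had no zero within $\sqrt\gamma\rho$ of $x$, (4) would give $G(x)\ge\gamma\rho^4/4$. So it has such a zero. This zero is a well of scale at least $\rho/\sqrt2$, whose core contains $x$.

For a well $a$, put $R=(\gamma B\rho^4)^{1/r}$. By (3), $\rho\le1$ and $R\le1$. Factor
$$Q_a(u)-G(a)=\tfrac12\rho^2u^2(1-u/\zeta_1)(1-u/\zeta_2),\qquad\zeta_i\in\mathbb C\cup\{\infty\}.$$
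Let $Z$ consist of $a$ and the points $a+\operatorname{Re}\zeta_i$ for finite $\zeta_i$. Since $|u(1-u/\zeta)|\ge\frac12\min(|u|,|u-\zeta|)$, we obtain
$$G(x)\ge\tfrac18\rho^2\operatorname{dist}(x,Z)^2-2\gamma\rho^4\qquad(|x-a|\le R).\tag{7}$$

*Step 2: the cutoffs.* We use comb-shaped cutoffs, so that one cutoff serves many possible positions of a well. Let $\lambda$ be the power of two with $\Lambda\le\lambda\rho<2\Lambda$. Put
$$\ell=\frac{\Lambda}{256\lambda}\in\Big(\frac\rho{512},\frac\rho{256}\Big],\qquad m=\max\{1,\lfloor c_0(B\ell^{4-r})^{1/(4r)}\rfloor\},$$
where $c_0^4=\gamma^{1/r}/32000$. Then $m\ge c\mu_\lambda$. If $m\ge2$, then $8000m^4\ell\le R/4$.

For $p\in\{20m,(20m)^2,(20m)^3\}$, partition $\ell\mathbb Z$ into the combs
$$\{\ell(i+pj+pmb):0\le j<m\},\qquad0\le i<p,\quad b\in\mathbb Z.$$
The three ranges $[(p-5)\ell,mp\ell]$ are disjoint. Choose $p$ so that its range contains none of the distances $|z-a|$, $z\in Z$. This is possible because at most two of them are nonzero.

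For $a\in[0,2\pi)$, take the comb containing the grid point nearest to $a$. Its *teeth* are the intervals of radius $3\ell$ around its points, and the *main tooth* is the one containing $a$. Fix a smooth $\psi$ with values in $[0,1]$, equal to one on $[-2,2]$ and supported in $[-3,3]$. Let $\psi_a(x)=\sum_z\psi((x-z)/\ell)$, summed over the comb. Treat the other wells by $2\pi$-translation.

The main tooth lies within $\rho/64$ of $a$, and $\psi_a=1$ on the core. The other teeth lie within $R/4$ of $a$ and at distance at least $\ell$ from $Z$. On them, (7) gives $G\ge2^{-22}\rho^4$. For each $\lambda$, at most $C/(m\ell)$ combs can occur, since $pm\ell\le1$ when $m\ge2$. After periodization, this proves property 4.

*Step 3: overlap.* Suppose that the supports of $\psi_a$ and $\psi_{a'}$ meet, where $a'\ne a$ and $\rho'\le\rho$. Then $|a-a'|\le\frac12\max(R,\rho/16)$. By (5), $R>\rho/8$ and $|a-a'|\le R/2$.

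Choose $t$ with $|t|\le3\rho/50$ and $\operatorname{dist}(a'+t,Z)\ge\rho/50$. Combining (7) with Taylor's formula and (4) at $a'$ gives
$$\frac{\rho^4}{8\cdot50^2}-2\gamma\rho^4\le G(a'+t)\le\gamma\rho^4+\tfrac{13}{12}\rho'^2t^2+\tfrac58t^4.$$
Hence $\rho'\ge\rho/10$. Moreover, (7) at $a'$ gives $\operatorname{dist}(a',Z)\le5\sqrt\gamma\rho$. By (5), each point of $Z$ is this close to at most one such well, counting $a$ itself. Applying this to a well of largest scale among those whose supports contain a given point proves property 3.

The core of a well meets no other support. Another main tooth is excluded by (5). Any other tooth is excluded because $4\gamma\rho^4<2^{-22}(\rho/10)^4$.

*Step 4: subtraction.* Take $A=2\rho^2/\lambda^2$ and $\beta=G'''(a)/(3\lambda\rho^2)$. Then $|\beta|\le3/\Lambda$ and $0\le t_a\le3\rho^4/\Lambda^2$. Also, $|(\psi_a^2t_a)^{(i)}|\le C\rho^{4-i}$ for $i\le4$. Thus $H=G-\sum\psi_a^2t_a$ has $|H^{(4)}|\le C$.

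At a point outside the cores, $G\ge\gamma\rho^4$ for each well whose support contains the point. Since $\Lambda^2\ge18/\gamma$, we get $H\ge G/2$. Then (6) gives (1).

On the core of $a$, write $u=x-a$ and $v=\lambda u$. Taylor's formula gives
$$H\ge A\Big[\big(\tfrac{v^2}4-S(v)\big)(1+\beta v)+\beta S(v)(v-\sin v)\Big]-\frac{u^4}{24}.$$
With $W=\min(v^2,v^4)$, we have $v^2/4-S(v)\ge W/50$ and $|S(v)(v-\sin v)|\le2W$. Furthermore, $|\beta v|\le5\sqrt\gamma$. The bracket is therefore at least $W/100$, and
$$H\ge\Big(\tfrac1{50}\min\big(\Lambda^2,\tfrac1{4\gamma}\big)-\tfrac1{24}\Big)u^4\ge u^4.$$
Finally, $H''(a)=H'''(a)=0$, so $|H''|\le Cu^2\le C\sqrt H$. ∎

*Proof of the upper bound.* We may assume $r\le5$, since $\mathcal F_r\subset\mathcal F_5$ for $r>5$. We first find $O(n)$ nonnegative trigonometric polynomials of degree $O(n)$ whose cone is within $Ce_n(r)$ of $F=f\circ S$, for all $f\in\mathcal F_r$.

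By Jackson's inequality, $F_1=VF+Ch^r$ is nonnegative and within $O(h^r)$ of $F$. If $r\le2$, then $\Phi*F_1=F+O(h^r)$ lies in the cone of Lemma 1, as required.

For $r>2$, put $B=\max(1,h^{r-4})$ and $\varepsilon=e_n(r)/B\ge h^4$. The function $G=F_1/(C'B)$ satisfies (3) for a suitable $C'$. For $r<4$, the bound on $G^{(4)}$ follows from the Jackson and Bernstein inequalities by dyadic telescoping. It suffices to approximate $G$ within $C\varepsilon$.

Apply Lemma 3, and treat $H$ by Lemma 1. For each $\lambda$, apply Lemma 2 with $2^J=2\Lambda n/\lambda$ and $\eta=\min(1,\varepsilon\lambda^4)$. Multiply its generators by $1\pm\cos v$ and $1\pm\sin v$, and substitute $v=\lambda x$. For each $t_a$ of frequency $\lambda$, the resulting cone contains a $\tilde t_a$ with $\|t_a-\tilde t_a\|\le C\varepsilon$ and $\|\tilde t_a\|\le C\lambda^{-4}$.

Now multiply these generators by $(V\psi)^2$, for all $\psi\in\Psi_\lambda$. The products have degree $O(n)$, and their total number is at most
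$$C\sum_\lambda\frac\lambda{\mu_\lambda}\Big(\frac1{n\lambda\sqrt\varepsilon}+\Big(\frac n\lambda\Big)^{2/3}\Big)\le\frac C{n\sqrt\varepsilon}\sum_\lambda\frac1{\mu_\lambda}+Cn\le C''n.$$
The last step holds because $\sum_\lambda1/\mu_\lambda$ is bounded for $r\ne4$ and is $O(\log n)$ for $r=4$.

To bound the error, apply $I-V$ to $\sum_{\lambda_a=\lambda}\pm\psi_a$ with arbitrary signs. Property 3 gives $\sum_{\lambda_a=\lambda}|\psi_a-V\psi_a|\le C(\lambda h)^5$ at every point. Therefore
$$\sum_a|\psi_a^2t_a-(V\psi_a)^2\tilde t_a|\le C\varepsilon+C\sum_\lambda\lambda^{-4}(\lambda h)^5\le C''\varepsilon.$$

The even part of each generator is a polynomial in $x=S(y)$, nonnegative on $[0,1]$. Taking even parts does not increase the error. After dividing $n$ by a constant, we obtain, for every large $n$, nonzero nonnegative $g_1,\dots,g_n\in\Pi_n$ whose cone is within $Ce_n(r)$ of every $f\in\mathcal F_r$. Repetitions are allowed.

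It remains to produce a simplex. For all but finitely many $\theta>0$, the polynomials $1$ and $g_j+\theta x^j$ form a basis. Put $b_j=\tau(g_j+\theta x^j)$ and $b_0=1-\sum_{j\ge1}b_j$, with $\tau>0$ so small that $b_0\ge0$. The expansion $\Gamma=\sum b_jT_j$ defines an enclosing simplex, and $P=\sum\chi_j(P)b_j$ for all $P\in\Pi_n$. Its cone is thus generated by the $b_j$.

In our approximants, the coefficient of $g_j$ is at most $C/\|g_j\|$. The additional error therefore tends to zero with $\theta$, uniformly in $f$. Small $n$ are absorbed in the constant. ∎

### Theorem 2 and the lower bound of Theorem 1

The upper bounds follow from $E_{n,k}\le E_{n,0}$. For $r<4$, the function $cn^{-r}(1+\cos((n+1)\pi x))$ belongs to $\mathcal F_r$. By equioscillation it is at distance $cn^{-r}$ from $\Pi_n$. It remains to prove the lower bounds for $r\ge4$.

**Lemma 4.** *Let $Q$ be a real polynomial of degree at most $m$, where $m\ge1$, and let $s>0$. At most $Cm$ points of $s\mathbb Z$ lie within $s$ of $U=\{x\in\mathbb R:2s^2Q''(x)>|Q(x)|\}$.*

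*Proof.* Assume $Q''\not\equiv0$. The Hilbert transform of a finite positive measure of mass $M$ exceeds $t$ in modulus on a set of length at most $CM/t$ [10]. Up to normalization, $Q'/Q$ is the transform of a measure of mass $\deg Q$, made of point masses for real zeros and Poisson kernels for the others. The same holds for $Q''/Q'$.

Almost everywhere on $U$, one of these two ratios exceeds $1/(2s)$ in modulus. Hence $|U|\le Cms$. The boundary of $U$ consists of zeros of $2s^2Q''\pm Q$, so $U$ has at most $2m+1$ components. The claim follows. ∎

Fix an enclosing polytope with $N=n+1+k$ vertices, repeated if necessary. Let $\varepsilon$ exceed its worst-case error, and choose $P_f\in K(\mathcal P)$ with $\|f-P_f\|\le\varepsilon$. Divide $[0,1]$ into $q=2k+1$ equal closed intervals $I_i$.

**Lemma 5.** *For each $i$, let $\nu_i$ be a finitely supported probability on functions of $\mathcal F_r$ that vanish outside the interior of $I_i$. There are $b_1,\dots,b_N\in\Pi_n$ such that $P=\sum\chi_j(P)b_j$ on $\Pi_n$, and such that, for at least $k+1$ indices $i$,*
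$$\sum_j\chi_j(P_f)|b_j|\le f+q\varepsilon\quad\text{on }I_i\tag{8}$$
*with $\nu_i$-probability at least $\frac12$.*

*Proof.* Since the polytope encloses the curve, there is a vector $w(x)\ge0$ with $P(x)=\sum w_j(x)\chi_j(P)$. Thus the $\chi_j$ span the dual of $\Pi_n$, and $D=\{z\in\mathbb R^N:\sum z_j\chi_j=0\}$ has dimension $k$. Choose polynomials $b_j^0$ with $P=\sum\chi_j(P)b_j^0$. Then $w(x)-b^0(x)\in D$.

Define the seminorms $\|z\|_f=\sum\chi_j(P_f)|z_j|$ and $\|z\|_i=\int\|z\|_f\,d\nu_i$. Let $\mathcal L$ be the compact set of linear forms dominated by at least one $\|\cdot\|_i$. Choose $\phi_1,\dots,\phi_{k'}\in\mathcal L$, with $k'\le k$, whose restrictions to $D$ form a basis of maximal volume of the span of $\mathcal L|_D$. Choose $z_t\in D$ with $\phi_u(z_t)=\delta_{ut}$. By Cramer's rule, $|\phi(z_t)|\le1$ for all $\phi\in\mathcal L$. Hence $\|z_t\|_i\le1$ for all $i$.

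Put $b=b^0-\sum_t\phi_t(b^0)z_t$. This polynomial vector still represents every $P$. The vector
$$w(x)-b(x)-\sum_t\phi_t(w(x))z_t$$
lies in $D$ and is annihilated by every $\phi_t$, hence by $\mathcal L$. All its seminorms $\|\cdot\|_i$ therefore vanish.

Assign to each $\phi_t$ an index whose seminorm dominates it. At least $k+1$ indices $i$ are unassigned. For such an $i$ and $x\in I_i$, we have $|\phi_t(w(x))|\le\varepsilon$, because $\|w(x)\|_f=P_f(x)\le\varepsilon$ whenever $f(x)=0$. Consequently, for $f$ in the support of $\nu_i$,
$$\|b(x)\|_f\le f(x)+\varepsilon+\varepsilon\sum_t\|z_t\|_f.$$
The last sum has mean at most $k$, so it is at most $2k$ with probability at least $\frac12$. ∎

*Test functions.* Fix a smooth $\varphi\ge0$, supported in $[-1,1]$ and equal to $c_*u^2$ for $|u|\le\frac12$. Scale it so that $f_{a,\delta}(x)=\delta^r\varphi((x-a)/\delta)$ belongs to $\mathcal F_r$ for all $a$ and all $\delta\le1$. Put
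$$\kappa=c_*\delta^{r-2},\qquad s=s_\delta=2\sqrt{q\varepsilon/\kappa}.$$
Assume $\delta\le1/(64q)$ and $s\le\delta/2$. The centres $a$ are the points of $s\mathbb Z$ in the middle half of $I_i$. There are at least $1/(4qs)$ of them.

Call a test $f=f_{a,\delta}$ *good* if it satisfies (8). The central second difference of $P_f$ at $a$, with step $s$, is at least $2\kappa s^2-4\varepsilon\ge\kappa s^2$. So $P_f''(x)\ge\kappa$ at some $x$ with $|x-a|\le s$. At this point the right side of (8) is at most $\frac54\kappa s^2$. For a good test, some $j$ therefore satisfies
$$\chi_j(P_f)\Big(b_j''(x)-\frac{|b_j(x)|}{2s^2}\Big)\ge\frac{3\kappa}{8N}.\tag{9}$$
Assign the test to one such $j$.

*Proof of part 1.* Take $\delta=1/(64q)$. If $s\le\delta/2$, let $\nu_i$ be uniform on the tests. There are at least $(k+1)/(8qs)\ge1/(16s)$ good tests. By Lemma 4, each $j$ receives at most $Cn$ of them. Hence $s\ge c/(Nn)$. This also holds if $s>\delta/2$, because $q\le2N$. Thus
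$$\varepsilon=\frac{\kappa s^2}{4q}\ge c\,q^{1-r}(Nn)^{-2}.$$
This proves part 1, and with it part 2 for $r>4$.

*Proof of part 2 for $r=4$.* Constants may now depend on $k$. We may take $n$ large, since $E_{n,k}(4)>0$ for every $n$. Part 1 gives $\varepsilon\ge cn^{-4}$, and we may assume $\varepsilon\le n^{-4}\log^2n$.

Use all dyadic $\delta\in[n^{-1/10},1/(64q)]$. Then $s_\delta$ is of order $\sqrt\varepsilon/\delta$ and is at most $n^{-1/10}/2$. Let $\nu_i$ choose $\delta$ uniformly, and then $a$ uniformly. On one interval $I$ supplied by Lemma 5,
$$\sum_{\text{good tests}}s_\delta\ge c\log n.\tag{10}$$

Consider the tests on $I$ assigned to one index $j$. Put $b=b_j/\max_I|b_j|$, and give each test the *amplitude* $A=\chi_j(P_f)\max_I|b_j|$. By (8) and (9),
$$A\le2,\qquad A\Big(b''(x)-\frac{|b(x)|}{2s_\delta^2}\Big)\ge cn^{-6/5}.\tag{11}$$
Bernstein's inequality gives
$$|b''(x)|\le n^2t^{-2}\max_{[x-t,x+t]}|b|.\tag{12}$$
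With $t=|I|/8$, it follows that $A\ge cn^{-16/5}$. These tests therefore split into a bounded number of classes, in each of which amplitudes differ by a factor at most $n^{1/10}$.

In one class, choose a test with smallest width $\delta_0$. Let $a_0$ be its centre and $A_0$ its amplitude. Every centre $a$ in the class satisfies $|a-a_0|\le3\delta_0$. Otherwise, for the corresponding point $x$, inequality (8) for the chosen test gives $|b|\le q\varepsilon/A_0$ on $[x-\delta_0,x+\delta_0]$. Then (12) yields
$$Ab''(x)\le n^{1/10}n^2\delta_0^{-2}q\varepsilon\le Cn^{-17/10}\log^2n,$$
contradicting (11).

All points $x$ of the class thus lie within $4\delta_0$ of $a_0$. Bernstein's growth bound on ellipses with foci at the ends of $I$ gives $|b(z)|\le e^{Cn\delta_0}$ on the complex disc $|z-a_0|\le8\delta_0$. Let $Q$ be the Taylor polynomial of $b$ at $a_0$ of degree $\lceil C'n\delta_0\rceil$. For large $C'$, Cauchy's estimates give
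$$|b-Q|+\delta_0^2|b''-Q''|\le e^{-n\delta_0}\quad\text{on }[a_0-4\delta_0,a_0+4\delta_0].$$
Since $n\delta_0\ge n^{9/10}$ and $s_\delta^{-2}\le Cn^4$, (11) implies $2s_\delta^2Q''(x)>|Q(x)|$ at each of these points.

By Lemma 4, the class contains at most $Cn\delta_0$ tests of each width $\delta\ge\delta_0$. Its contribution to (10) is at most
$$Cn\delta_0\sum_{\delta\ge\delta_0}\frac{\sqrt\varepsilon}\delta\le2Cn\sqrt\varepsilon.$$
Summing over the classes and the $N$ indices gives $\log n\le Cn^2\sqrt\varepsilon$. Hence $\varepsilon\ge cn^{-4}\log^2n$. ∎
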